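# Last-Touch Attribution in Bandits with Delayed, Aggregated Anonymous Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what happens when a standard bandit algorithm is run, unchanged, on delayed, aggregated anonymous feedback. In this problem the player sees only the total of the past rewards that arrive in each round. An unchanged algorithm credits this total to the arm it has just played, which may have generated none of it. Existing algorithms limit this error by forcing long blocks of repeated plays. We ask whether the blocks need to be forced.

For UCB they do not, provided that the rewards are noisy (for example, Bernoulli) and the arms share a shortest possible delay. With probability tending to one, UCB stays optimistic and has regret $O(\sqrt{KT\log T})$, with no delay term. The only moment needed is $\mathbb E\sqrt\tau<\infty$ for the optimal arm, whereas earlier bounds for anonymous feedback need a finite mean delay. UCB1 has logarithmic regret almost surely, with no moment condition at all. In contrast, a single round of delay makes the regret of Gaussian Thompson sampling exceed $T^{2/3-\varepsilon}$ infinitely often. For UCB, we also show that noise is necessary, that the exponent $1/2$ cannot be lowered, and that our constants must depend exponentially on the delay.

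## 1. Introduction

In the stochastic multi-armed bandit problem, a player repeatedly chooses one of $K$ arms and sees the reward of that choice. Pike-Burke, Agrawal, Szepesvári and Grünewälder (2018) introduced a harder variant, *multi-armed bandits with delayed, aggregated anonymous feedback* (MABDAAF). Each reward is held back for a random number of rounds, and the player is told only the total that arrives in each round. An advertiser who sees daily sales, but not which advert caused them, is in this position.

The simplest response is to credit each round's total to the arm played in that round and run a textbook algorithm. Borrowing a term from advertising, we call this *last-touch attribution*. It is also what a deployed algorithm does when its designer has overlooked the delay.

The rule looks unpromising. If two arms are played alternately and the delay is one round, each arm is credited with exactly the other's rewards. Pike-Burke et al. set UCB aside because it changes arm too often, and they and later authors impose long blocks. To our knowledge, nobody has asked whether UCB actually fails.

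We show that with noisy rewards it succeeds, while Thompson sampling fails (Table 1). This reverses the usual ranking of the two algorithms under delay.

| Algorithm | No delay | MABDAAF with last-touch attribution |
|---|---|---|
| UCB, noisy rewards | $O(\log T)$ | $O(\log T)$ (Theorems 3 and 5) |
| UCB, deterministic rewards | $O(\log T)$ | can be linear (Proposition 7) |
| Gaussian Thompson sampling | $O(\log T)$ | not $O(T^{2/3-\varepsilon})$ for any constant positive delay; can be linear for arm-dependent delays (Theorem 6) |

*Table 1. Regret on a fixed problem instance.*

### 1.1 Our Techniques and Results

The usual analysis of UCB rests on the concentration of each arm's sample mean. That is unavailable here, since the algorithm's own switches decide whose rewards each arm receives. We use *anti*-concentration instead.

Suppose that the index has bonus $\sqrt{\alpha/n}$ and the optimal arm has been played about $N$ times. Whenever it is played with a low index, we start a trial, which lasts for as long as the observations keep up with a target slightly below its mean. Three facts then fit together.

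- UCB keeps playing the arm until the trial fails.
- A failed trial costs at most one unit of credit, however long the delays are. Using up the bonus therefore takes of order $\sqrt{\alpha N}$ failures.
- A trial behaves like a nearly critical random walk, and never fails with probability at least of order $\sqrt{\alpha/N}$.

The product of these two orders is $\alpha$ at every scale. Hence optimism is lost with probability $O(e^{-\gamma\alpha}\log T)$, where $\gamma>0$ does not depend on $K$, $T$ or the gaps.

Misattribution moves reward between arms but does not create any. So optimism alone gives regret $\sqrt{\alpha KT}+K$. For the logarithmic bounds we also control how much credit the suboptimal arms take from other arms.

### 1.2 Related Work

The ODAAF algorithm of Pike-Burke et al. (2018) has regret $O(\sqrt{KT\log K}+K\mathbb E[\tau]\log T)$ when the arms share a delay distribution of known mean. Garg and Akash (2019) treat rewards that are spread over a known number of rounds, and Cesa-Bianchi et al. (2018) treat the adversarial problem. The closest algorithm is ARS-UCB of Wang et al. (2021), which applies the UCB index to prescribed blocks of growing length. It needs no knowledge of the delay and has logarithmic expected regret when the mean delay is finite. Our results need neither the blocks nor the finite mean. On the other hand, when the mean is finite, these algorithms have a much better finite-time dependence on it.

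Heavy-tailed delays have been studied when rewards come with their origin (Manegueu et al., 2020; Lancewicki et al., 2021). The threshold $1/2$ appears in the first of these papers. In that setting Thompson sampling is known to cope well with delay (Chapelle and Li, 2011; Wu and Wager, 2022).

Two papers are close to our mechanism. Boone (2023) shows that, without delay, index policies explore in bursts while Thompson sampling does not. Li and Pei (2020) show that a Bayesian agent with a finitely supported prior and a wrong belief about the time lag can cycle inefficiently forever. Neither analyzes UCB under misattribution. The view that an index policy plays an arm until its index reaches a new low is familiar from Weber's (1992) proof of the Gittins index theorem.

### 1.3 Organization

Section 2 defines the problem and Section 3 the algorithms. Section 4 gives the regret bounds, Section 5 their limits, and Section 6 concludes. Proofs omitted from the text are given in full in the appendix.

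## 2. Problem Definition

There are $K\ge2$ arms. Arm $j$ has a reward distribution on $[0,1]$ with mean $\mu_j$, and a delay distribution $\delta_j$ on $\{0,1,\dots\}$. The rewards $R_{t,j}$ and delays $\tau_{t,j}$ are drawn from these distributions and are mutually independent. In round $t$ the player chooses an arm $J_t$. With $R_t=R_{t,J_t}$ and $\tau_t=\tau_{t,J_t}$, the player then observes only
$$X_t=\sum_{s\le t}R_s\,\mathbb I\{s+\tau_s=t\}.$$
Let $\mathcal F_t=\sigma(J_s,X_s:s\le t)$. A *run* is a maximal interval of rounds in which the same arm is played.

**Regret definition.** We label the arms so that arm 1 is optimal, and write $\mu^*=\mu_1$ and $\Delta_j=\mu^*-\mu_j$. The regret is $\mathfrak R_T=\sum_{t\le T}\Delta_{J_t}$.

**Assumptions on rewards and delays.** None of the following quantities is known to the player.

**Assumption 1 (Noisy rewards).** For some $\rho>0$, every arm gives reward $0$ with probability at least $\rho$ and reward $1$ with probability at least $\rho$.

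This covers Bernoulli arms with means in $[\rho,1-\rho]$. It implies that $\rho\le1/2$, that $\rho\le\mu^*\le1-\rho$, and that every reward has variance at least $\rho/2$.

**Assumption 2 (Common shortest delay).** There are $a\ge0$ and $p>0$ such that $\tau_{t,j}\ge a$ and $\mathbb P(\tau_{t,j}=a)\ge p$ for every arm $j$.

This holds automatically when the arms share a delay distribution, as in Pike-Burke et al. (2018). It also holds whenever every arm has some chance of paying immediately.

**Assumption 3 (Half moment).** The delay of the optimal arm satisfies $\mathbb E\sqrt{\tau_{1,1}}<\infty$.

The logarithmic bounds use one more quantity. Let $m$ be the number of distinct delay distributions, and let $D(\ell)$ be the sum of $\mathbb E\min\{\tau,\ell\}$ over these $m$ distributions. For $\xi\ge0$, define
$$\kappa(\xi)=1+\frac{2}{\rho^{m+2}}\,\sup_{\ell\ge0}\big(D(\ell)-\rho\xi\ell\big).$$
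Since $D(\ell)=o(\ell)$, this is finite for every $\xi>0$. For a shared delay distribution, $\kappa(\xi)\le\kappa(0)=1+2\mathbb E[\tau]/\rho^3$.

## 3. The Algorithms

Under last-touch attribution, the number of plays and the *credit* of arm $j$ before round $t$ are
$$n_j(t)=\sum_{s<t}\mathbb I\{J_s=j\},\qquad S_j(t)=\sum_{s<t}X_s\,\mathbb I\{J_s=j\}.$$

**UCB.** In round $t$, play the arm with the largest index
$$I_j(t)=\frac{S_j(t)}{n_j(t)}+\sqrt{\frac{\alpha_t}{n_j(t)}}.$$
Unplayed arms have infinite index, and ties are broken by an arbitrary fixed order. We write UCB$(\alpha)$ when $\alpha_t=\alpha\ge1$ is constant. The textbook choice for a known horizon is $\alpha=2\log T$. The choice $\alpha_t=2\log t$ is UCB1 (Auer et al., 2002).

**Thompson sampling.** Play each arm once. Then, in each round, draw independent samples from $\mathcal N(S_j(t)/n_j(t),\,\sigma^2/n_j(t))$ and play the arm with the largest sample. Here $\sigma>0$ is any constant. Up to initialization, $\sigma=1$ gives the Gaussian algorithm of Agrawal and Goyal (2013).

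## 4. Regret Analysis

### 4.1 UCB with a Known Horizon

**Validity of the confidence bound.** Say that round $t$ *fails with slack $\varepsilon$* if, for some $\ell\ge1$,
$$J_t=\dots=J_{t+\ell-1}=1\quad\text{and}\quad X_t+\dots+X_{t+\ell-1}<(\mu^*-\varepsilon)\ell.$$
Whatever has happened so far, there is a chance that this never occurs.

**Lemma 1.** *Under Assumptions 1 and 2, for every $\varepsilon\in(0,1]$ there is $q(\varepsilon)>0$ such that, for every deterministic algorithm and every $t>a$,*
$$\mathbb P(t\text{ fails with slack }\varepsilon\mid\mathcal F_{t-1})\le1-q(\varepsilon).$$
*If Assumption 3 also holds, we can take $q(\varepsilon)=c_0\varepsilon$, where $c_0\in(0,\frac1{a+1}]$ depends only on $\rho$, $a$, $p$ and $\delta_1$.*

The proof is in Appendix B.1. The linear dependence on $\varepsilon$ is what makes the next result hold at every scale.

**Theorem 2.** *Under Assumptions 1–3, let $\gamma=c_0/36$. Then UCB$(\alpha)$ satisfies*
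$$\mathbb P\big(I_1(t)<\mu^*\text{ for some }t\le T\big)\le\eta:=2\log_2(2T)\,e^{-\gamma\alpha}.$$

*Proof.* If $n_1(t)\le\alpha$, then $I_1(t)\ge1$. The remaining values of $n_1(t)$ are covered by at most $\log_2(2T)$ ranges $[N,2N]$ with $N\ge\alpha$. Fix one range, and consider only rounds after which arm 1 has at most $2N$ plays. Set
$$y=\tfrac16\sqrt{\alpha/N},\qquad v=\mu^*+y,\qquad W(t)=S_1(t)+\sqrt{\alpha n_1(t)}-v\,n_1(t).$$
Thus $W=n_1(I_1-v)$ once arm 1 has been played, and $W$ changes only when arm 1 is played. For $n+1\le2N$ we have $\sqrt{\alpha(n+1)}-\sqrt{\alpha n}\ge\frac12\sqrt{\alpha/(2N)}\ge2y$. Hence
$$W(t+1)-W(t)\ge X_t-(\mu^*-y)\ge-1\qquad\text{when }J_t=1.\tag{1}$$

A *trial* starts in round $t>a$ if $J_t=1$, $I_1(t)\le v$, and no trial is in progress. It ends, and is said to fail, as soon as the average of its observations drops below $\mu^*-y$.

We claim that arm 1 is played throughout every trial. Suppose that a trial starts at $t$ with $n=n_1(t)$, and has survived $\ell$ plays of arm 1. Then $W(t+\ell)\ge W(t)$ by (1). Since $W(t)\le0$,
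$$I_1(t+\ell)-v\ge\frac{W(t)}{n+\ell}\ge\frac{W(t)}{n}=I_1(t)-v.$$
The other indices have not changed, so arm 1 is played again.

It follows that a trial fails only if its first round fails with slack $y$. Whether a trial starts at $t$ is determined by $\mathcal F_{t-1}$, and a new trial starts only after the previous one has failed. By Lemma 1, the probability of at least $r$ failures is at most $(1-c_0y)^r$.

By (1), a trial in progress has not lowered $W$, and a failed trial has lowered it by at most 1. A play of arm 1 outside a trial either lies in the first $a$ rounds, or starts from $W\ge0$ and leaves $W\ge-1$. So after $r$ failures, $W\ge-(r+a+1)$.

If $I_1(t)<\mu^*$ and $n_1(t)\in[N,2N]$, then $W(t)<-Ny$. This requires more than $Ny-a-1$ failures, which has probability at most
$$\exp\big(-c_0y(Ny-a-1)\big)\le e^{1/6}e^{-c_0\alpha/36}.$$
A union bound over the ranges completes the proof. $\square$

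**Regret bounds.** Suppose that the largest index is at least $u\ge0$ in every round before $t$. Looking at the last play of each arm gives the first inequality below. The second always holds, since each reward is credited at most once.
$$S_j(t)\ge u\,n_j(t)-\sqrt{\alpha n_j(t)}-u,\qquad\sum_jS_j(t)\le\sum_{s<t}R_s.\tag{2}$$

**Theorem 3.** *Suppose that Assumptions 1–3 hold and the optimal arm is unique. Let $\Delta=\min_{j\ne1}\Delta_j$ and $\kappa=\kappa(\Delta/16)$. If $T\ge K$ and $\alpha\ge2\log T$, then with probability at least $1-\eta-4/T^2$, UCB$(\alpha)$ satisfies*
$$\mathfrak R_T\le\sum_{j\ne1}\frac{26\alpha}{\Delta_j}+\frac{258\,\kappa\alpha}{\Delta}+12\kappa K.$$

*Proof (sketch).* Until all indices are close to $\mu^*$, the regret is controlled by (2). After that, Theorem 2 leaves the indices little room to fall. Each run has a fixed chance of using up some of this room, so there are few runs and little misattribution. The full proof is in Appendix B.2. $\square$

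The problem independent bound follows directly from Theorem 2.

**Corollary 4.** *Under Assumptions 1–3, UCB$(\alpha)$ satisfies*
$$\mathbb E[\mathfrak R_T]\le\sqrt{\alpha KT}+K+\eta T.$$
*Moreover, $\mathfrak R_T\le\sqrt{\alpha KT}+K+\sqrt{T\log T}$ with probability at least $1-\eta-1/T^2$.*

*Proof.* With probability at least $1-\eta$, we can apply (2) with $u=\mu^*$ and $t=T+1$. Summing over arms and using the Cauchy–Schwarz inequality gives
$$T\mu^*-\sum_{t\le T}R_t\le\sqrt{\alpha KT}+K.$$
The left side is always at most $T$ and has expectation $\mathbb E[\mathfrak R_T]$. The second claim follows by applying the Azuma–Hoeffding inequality to $\sum_t(R_t-\mu_{J_t})$. $\square$

**Choice of $\alpha$.**

- With the textbook $\alpha=2\log T$, we have $\eta\to0$. The logarithmic bound and the $O(\sqrt{KT\log T})$ bound then hold with probability tending to one.
- With $\alpha=(2/\gamma)\log T$, we have $\eta T\le2$, and both rates hold in expectation.
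- With $\alpha=2\log T\log\log T$ and $T\ge16$, which uses no knowledge of the delays,
$$\mathbb E[\mathfrak R_T]\le\sqrt{2KT\log T\log\log T}+K+C(\gamma).$$
The constant $C(\gamma)$ does not depend on $K$, $T$, the gaps, or the delay tails of the suboptimal arms.

### 4.2 UCB1 with Arbitrary Delay Tails

On a fixed instance, a fixed slack suffices, so Assumption 3 can be dropped.

**Theorem 5.** *Under Assumptions 1 and 2, UCB1 almost surely satisfies*
$$\limsup_{T\to\infty}\frac{\mathfrak R_T}{\log T}\le\sum_{j:\Delta_j>0}\ \inf_{0\le\xi<\Delta_j}\frac{2\Delta_j\,\kappa(\xi)^2}{(\Delta_j-\xi)^2}<\infty.$$

The proof is in Appendix C. In particular, UCB1 has logarithmic regret almost surely for Bernoulli arms with means in $(0,1)$ and *every* shared delay distribution. Without delay, the bound reduces to the known limit $\sum_j2/\Delta_j$ (see Fan and Glynn, 2022).

### 4.3 Thompson Sampling

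Thompson sampling randomizes afresh in each round. A rarely explored arm is therefore played in isolation, and is credited with the leader's rewards. This makes it look as good as the leader, so it cannot remain rarely explored.

**Theorem 6.** *For Thompson sampling with any $\sigma>0$, the following hold.*

*(i) Suppose that all delays equal a constant $d\ge1$ and the optimal arm is unique. For every $\theta<2/3$, almost surely $\mathfrak R_T>T^\theta$ for infinitely many $T$. Also, $\mathbb E[\mathfrak R_T]$ is not $O(T^\theta)$.*

*(ii) There is a two-armed instance with delays in $\{0,1\}$, satisfying Assumptions 1–3, on which $\mathbb E[\mathfrak R_T]=\Omega(T)$.*

The proof is in Appendix D.

## 5. Limits of Last-Touch Attribution

If the optimal arm's delay is at most $d$, our proof gives $\gamma\ge(\rho p)^{C_\rho(d+1)}$, where $C_\rho$ depends only on $\rho$. An exponential dependence cannot be avoided. Nor can we dispense with noise or lower the exponent in Assumption 3.

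**Proposition 7.** *For UCB$(\alpha)$, the following hold.*

*(i) Suppose that two arms have deterministic rewards $1$ and $0$, and all delays equal 1. Then $\mathfrak R_T\ge\lfloor T/2\rfloor$ for every $\alpha$.*

*(ii) Let $0<b<1/2$. Suppose that $\mathbb P(\tau_{1,1}\ge\ell)=(\ell+1)^{-b}$ and that the only other arm has no delay. If $2\log T\le\alpha\le T^{o(1)}$, the worst case expected regret over Bernoulli means in $[1/4,3/4]$ is $\Omega(T^{1-b})$.*

*(iii) There are absolute constants $K$, $c$, $C>0$ with the following property. Let arm 1 be Bernoulli$(3/4)$ with delay uniform on $\{0,\dots,d-1\}$. Let the other $K-1$ arms be Bernoulli$(1/2)$ with no delay. If $d\ge C$ and $C\le\alpha\le e^{cd}$, then $\mathbb E[\mathfrak R_T]\ge(T-65\alpha)/8$ for all $T$.*

The proof is in Appendix E. Take $\alpha=e^{cd}$ in (iii), and let $T$ be a large constant multiple of $\alpha$. Comparing with Corollary 4 shows that Theorem 2 can hold for this instance only with $\gamma\le e^{-\Omega(d)}$.

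## 6. Conclusion

When rewards are noisy, UCB produces for itself the long runs that algorithms for MABDAAF were designed to enforce. It keeps its usual rates in $K$ and $T$ under last-touch attribution, even for delays of infinite mean, while Gaussian Thompson sampling does not. The benefit of enforced blocks is a polynomial dependence on the delay in place of an exponential one.

Two questions remain open. Our exponential lower bound uses arm-dependent delays, and we have not proved it for a shared distribution. We also do not know whether the exponent $2/3$ in Theorem 6(i) is exact.

## References

Agrawal, S. and Goyal, N. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013.

Auer, P., Cesa-Bianchi, N., and Fischer, P. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002.

Boone, V. The sliding regret in stochastic bandits: discriminating index and randomized policies. arXiv:2311.18437, 2023.

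Cesa-Bianchi, N., Gentile, C., and Mansour, Y. Nonstochastic bandits with composite anonymous feedback. *COLT*, 2018.

Chapelle, O. Modeling delayed feedback in display advertising. *KDD*, 2014.

Chapelle, O. and Li, L. An empirical evaluation of Thompson sampling. *NIPS*, 2011.

Fan, L. and Glynn, P. W. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.

Garg, S. and Akash, A. K. Stochastic bandits with delayed composite anonymous feedback. arXiv:1910.01161, 2019.

Greenwood, P. E. and Novikov, A. A. One-sided boundary crossing for processes with independent increments. *Theory of Probability and Its Applications*, 31, 1987.

Lancewicki, T., Segal, S., Koren, T., and Mansour, Y. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.

Li, Y. and Pei, H. Misspecified beliefs about time lags. arXiv:2012.07238, 2020.

Manegueu, A. G., Vernade, C., Carpentier, A., and Valko, M. Stochastic bandits with arm-dependent delays. *ICML*, 2020.

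Pike-Burke, C., Agrawal, S., Szepesvári, C., and Grünewälder, S. Bandits with delayed, aggregated anonymous feedback. *ICML*, 2018.

Wang, S., Wang, H., and Huang, L. Adaptive algorithms for multi-armed bandit with composite and anonymous feedback. *AAAI*, 2021.

Weber, R. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2, 1992.

Williams, D. *Probability with Martingales*. Cambridge University Press, 1991.

Wu, H. and Wager, S. Thompson sampling with unrestricted delays. *EC*, 2022.

# Appendix

## A. Preliminaries

### A.1 Useful Results

We use the following standard facts.

**(F1)** A nonnegative supermartingale started at 1 ever reaches $e^x$ with probability at most $e^{-x}$.

**(F2)** If $B$ is a sum of independent Bernoulli variables, then $\mathbb Ee^B\le e^{2\mathbb EB}$.

**(F3)** Let $M$ be a martingale with $M_0=0$, each of whose increments conditionally lies in an interval of length 1. Then $\exp(\lambda M_n-\lambda^2n/8)$ is a supermartingale for every real $\lambda$. With (F1), this gives the Azuma–Hoeffding inequality, and $M_n=O(\sqrt{n\log\log n})$ almost surely.

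**(F4)** A square-integrable martingale with predictable variation $V_t$ is almost surely $o(V_t)+O(1)$. In particular, the number of events of an adapted sequence that occur by time $t$ equals $(1+o(1))$ times the sum of their conditional probabilities, plus $O(1)$ (Williams, 1991, §§12.13–12.15).

By optional skipping, we may regard the successive reward–delay pairs of each arm as read from independent i.i.d. lists. We write $G_j(n)$ for the sum of the first $n$ rewards generated by arm $j$.

### A.2 Misattributed Rewards

UCB chooses when to switch, so the rewards in transit at a switch need not be typical. To control them uniformly, we use a filtration that does not distinguish a zero reward from a late one, as in the conversion model of Chapelle (2014):
$$\mathcal H_t=\sigma\big(R_s\mathbb I\{\tau_s=k\}:s+k\le t\big).$$
For a deterministic algorithm, $J_t$ is $\mathcal H_{t-1}$-measurable.

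**Lemma 8.** *Under Assumption 1, the following hold for any deterministic algorithm.*

*(i) Given $\mathcal H_{t-1}$, the events $\{R_s>0,\ s+\tau_s=t\}$, $s\le t$, are independent. The event with index $s$ has probability at most $\delta_{J_s}(t-s)/\rho$.*

*(ii) $\mathbb P(X_t=0\mid\mathcal H_{t-1})\ge\rho^m$.*

*(iii) Let $s_t\le t$ be $\mathcal H_{t-1}$-measurable. Let $F_t$ count the nonzero rewards generated before round $s_t$ that arrive in round $t$, and let $\lambda_t=\mathbb E[F_t\mid\mathcal H_{t-1}]$. If $s_t=s$ for $s\le t<s+\ell$, then for every $\xi\ge0$,*
$$\sum_{t=s}^{s+\ell-1}\lambda_t\le\frac{D(\ell)}\rho\le\xi\ell+\tfrac12\rho^{m+1}(\kappa(\xi)-1).$$

*Proof.* Fix arms $j_1,\dots,j_t$. By induction, the event $\{J_1=j_1,\dots,J_t=j_t\}$ is determined by the variables $R_{s,j_s}\mathbb I\{\tau_{s,j_s}=k\}$ with $s+k<t$. On this event, conditioning on $\mathcal H_{t-1}$ amounts to conditioning each of the independent pairs $(R_{s,j_s},\tau_{s,j_s})$ on a function of itself. So the pairs remain independent.

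A play that has already delivered a nonzero reward cannot deliver again. Consider any other play $s$. Let $k=t-s$, let $\tau\sim\delta_{j_s}$, and let $\beta=\mathbb P(R_{s,j_s}>0)\le1-\rho$. This play delivers a nonzero reward in round $t$ with conditional probability
$$\frac{\beta\,\mathbb P(\tau=k)}{1-\beta\,\mathbb P(\tau<k)}\le\frac{(1-\rho)\mathbb P(\tau=k)}{1-(1-\rho)\mathbb P(\tau<k)}\le\frac{\mathbb P(\tau=k)}{\rho}.$$
This proves (i).

The play delivers nothing with conditional probability at least
$$\frac{1-(1-\rho)\mathbb P(\tau\le k)}{1-(1-\rho)\mathbb P(\tau<k)}.$$
These factors are at most 1, and each $k$ occurs at most once. For each delay distribution, their product over all $k\ge0$ telescopes to $\rho$. This proves (ii).

By (i), $\rho\lambda_t$ is at most the sum of $\mathbb P(\tau>t-s_t)$ over the $m$ distributions. Summing over $t$ and using the definition of $\kappa$ gives (iii). $\square$

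## B. Results for a Known Horizon

### B.1 Proof of Lemma 1

**Outline of proof.** We reduce the claim to the probability that a random walk stays above a curve describing the rewards in transit. Assumption 3 corresponds to the classical integral test for such curves (Greenwood and Novikov, 1987). We give a direct argument because we need uniformity over reward distributions.

**Reduction to a random walk.** All delays are at least $a$. So $X_1,\dots,X_{t-1}$ and $J_1,\dots,J_t$ are functions of the pairs $(R_{s,j},\tau_{s,j})$ with $s<t-a$. Condition on these pairs.

Fix $h\ge1$ and let $L=\lceil h/\rho\rceil$. With probability at least $(\rho p)^{a+L}$, both of the following hold:

- $(R_s,\tau_s)=(1,a)$ for $t-a\le s<t$;
- $(R_{s,1},\tau_{s,1})=(1,a)$ for $t\le s<t+L$.

Let $(R'_i,\tau'_i)$, $i\ge1$, be the pair of arm 1 in round $t+L+i-1$. These pairs are independent of the event above. Define
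$$M_\ell=\sum_{i\le\ell}(R'_i-\mu^*),\qquad B_\ell=\#\{i\le\ell:\ i+\tau'_i-a>\ell\}.$$
Suppose that the event above occurs. For as long as arm 1 is played from round $t$ on, each of the first $a+L$ observations is at least 1, and the first $a+L+\ell$ sum to at least $a+L+\mu^*\ell+M_\ell-B_\ell$. Since $(1-\mu^*)L\ge h$, round $t$ does not fail if $h+M_\ell+\varepsilon\ell\ge B_\ell$ for all $\ell$.

Let $f(\ell)=2\mathbb E\min\{\tau'_1,\ell\}+3\log(1+\ell)$. We have $\mathbb EB_\ell\le\mathbb E\min\{\tau'_1,\ell\}$, so (F2) gives $\mathbb P(B_\ell>f(\ell))\le(1+\ell)^{-3}$. Thus $B_\ell\le f(\ell)$ for all $\ell\ge1$ with probability at least $1/2$. As $B$ and $M$ are independent, round $t$ does not fail with probability at least
$$\tfrac12(\rho p)^{a+L}\;\mathbb P\big(h+M_\ell+\varepsilon\ell\ge f(\ell)\text{ for all }\ell\ge0\big).\tag{3}$$
Now $f(\ell)=o(\ell)$, and $M_\ell=o(\ell)$ almost surely. So (3) is positive for large enough $h$, which proves the first claim.

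**Choosing $h$.** Suppose that Assumption 3 holds. Let $f_\ell=f(\ell)-f(\ell-1)$, so that $0\le f_\ell\le2\mathbb P(\tau'_1\ge\ell)+3/\ell$. Then
$$A:=\sum_{\ell\ge1}f_\ell/\sqrt\ell<\infty,\qquad f(\ell)\le A\sqrt\ell.$$
Let $U_\ell=h+M_\ell$, and let $\nu_0$ be the first time that $U$ is negative. We claim that
$$\mathbb P(\nu_0\ge\ell)\le\frac{13h}{\rho\sqrt\ell}.\tag{4}$$
This is trivial if $h\ge\sqrt\ell$. Otherwise, let $\zeta$ be the exit time of $U$ from $[0,\sqrt\ell)$. By optional stopping, $U_\zeta+1\in[0,\sqrt\ell+2]$ has mean $h+1$. Hence $\mathbb P(U_\zeta\ge\sqrt\ell)\le2h/\sqrt\ell$, and
$$\tfrac\rho2\,\mathbb E\zeta\le\mathbb E(U_\zeta+1)^2\le(\sqrt\ell+2)(h+1)\le6h\sqrt\ell.$$
If $\nu_0\ge\ell$, then $U_\zeta\ge\sqrt\ell$ or $\zeta\ge\ell$. Markov's inequality now gives (4). Consequently,
$$\frac{\mathbb Ef(\nu_0)}h\le\sum_{\ell\ge1}f_\ell\min\Big\{\frac1h,\frac{13}{\rho\sqrt\ell}\Big\}.$$
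By dominated convergence, we can fix $h\ge1$, depending only on $\rho$ and $\delta_1$, for which the right side is at most $1/2$.

**Staying above the curve.** Let $H=(h+A^2)/\varepsilon$. Let $\nu\le\nu_0$ be the first time that $U_\ell<f(\ell)$ or $U_\ell\ge H$. Optional stopping gives
$$h=\mathbb EU_\nu\le\mathbb Ef(\nu_0)+(H+1)\,\mathbb P(U_\nu\ge f(\nu)).$$
So with probability at least $h/(4H)$, the walk reaches $H$ without going below $f$.

Next apply (F1) and (F3) with $\lambda=-4\varepsilon$. With conditional probability at least $1-e^{-4}$, we have $M_{\nu+k}-M_\nu\ge-1/\varepsilon-\varepsilon k/2$ for all $k$. When both events occur, for every $\ell\ge\nu$,
$$U_\ell+\varepsilon\ell\ge A^2/\varepsilon+\varepsilon\ell/2\ge A\sqrt\ell\ge f(\ell).$$
Thus (3) is at least $c_0\varepsilon$, where
$$c_0=\frac{(\rho p)^{a+L}\,h}{16(h+A^2)}\le2^{-a}\le\frac1{a+1}.\qquad\square$$

**Remark.** If $\tau'_1\le d$, then $A^2=O(d+1)$ and we can take $h=O_\rho(d+1)$. This gives the bound on $\gamma$ stated in Section 5.

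### B.2 Proof of Theorem 3

Let $\xi=\Delta/16$ and $y=\Delta/(32\kappa)$. Let $t_0$ be the first round in which all indices are at most $\mu^*+y$, or $T+1$ if there is none up to $T$. Write $n_j=n_j(t_0)$ and $N_j=n_j(T+1)$.

We work on the event that $I_1(t)\ge\mu^*$ for all $t\le T$ and $|G_j(n)-n\mu_j|\le\sqrt{\alpha n}$ for all $j$ and $n\le T$. By Theorem 2 and Hoeffding's inequality, it has probability at least $1-\eta-2/T^2$.

**Rounds before $t_0$.** Applying (2) with $u=\mu^*+y\le2$ gives
$$\sum_jn_j(\Delta_j+y)\le2\sum_j\sqrt{\alpha n_j}+2K.$$
Since $2\sqrt{\alpha n}\le nx/2+2\alpha/x$ for $x>0$,
$$\sum_jn_j(\Delta_j+y)\le Q:=\sum_{j\ne1}\frac{4\alpha}{\Delta_j}+\frac{128\kappa\alpha}\Delta+4K.\tag{5}$$
If $t_0=T+1$, we are done. Otherwise, consider the runs within $[t_0,T]$, with the first one starting at $t_0$.

**Counting runs.** Suppose that round $r$ belongs to a run of arm $j$, and $e$ is the first round after that run. Then
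$$I_j(e)\le I_{J_e}(e)=I_{J_e}(r)\le I_j(r).$$
So the values of $I_j$ at the starts of its runs are nonincreasing, and they lie in $[\mu^*,\mu^*+y]$.

If a run starts at $s$ with $X_s=0$ and $n=n_j(s)$, then
$$I_j(s+1)\le I_j(s)\sqrt{n/(n+1)}\le I_j(s)-\rho/(2N_j).$$
The next run of $j$ starts with index at most $I_j(s+1)$. Hence arm $j$ has at most $1+2yN_j/\rho$ runs whose first observation is zero.

**Bounding the misattributed reward.** Let $V$ be the number of runs of suboptimal arms, and let $Z$ be the number of these whose first observation is zero. In Lemma 8(iii), take $s_t$ to be the start of the current run. Let $F$ and $\Lambda$ be the sums of $F_t$ and $\lambda_t$ over these $V$ runs.

By Lemma 8 and (F2), both $\exp(\rho^mV/2-Z)$ and $\exp(F-2\Lambda)$, accumulated round by round, are supermartingales for $(\mathcal H_t)$. So, except with probability $2e^{-\alpha}\le2/T^2$, we have $V\le2(Z+\alpha)/\rho^m$ and $F\le2\Lambda+\alpha$. Let $N=\sum_{j\ne1}N_j\le\mathfrak R_T/\Delta$. Lemma 8(iii) then gives
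$$F\le2\xi N+2\rho(\kappa-1)\Big(K+\frac{2yN}\rho+\alpha\Big)+\alpha\le\frac{\mathfrak R_T}4+\kappa(K+\alpha).\tag{6}$$

**Combining all terms.** For $j\ne1$, let $F^{(j)}$ be the part of $F$ that arrives during runs of $j$. Since $S_j(t_0)\le n_j(\mu^*+y)$,
$$S_j(T+1)\le n_j(\mu^*+y)+(N_j-n_j)\mu_j+2\sqrt{\alpha N_j}+F^{(j)}.$$
Comparing this with (2) for $u=\mu^*$ gives
$$N_j\Delta_j\le n_j(\Delta_j+y)+3\sqrt{\alpha N_j}+F^{(j)}+1.$$
Use $3\sqrt{\alpha N_j}\le N_j\Delta_j/4+9\alpha/\Delta_j$, sum over $j\ne1$, and apply (5) and (6):
$$\frac{\mathfrak R_T}2\le Q+\sum_{j\ne1}\frac{9\alpha}{\Delta_j}+\kappa(K+\alpha)+K.$$
This implies the stated bound. $\square$

## C. Results for UCB1

We prove Theorem 5. The new difficulty is that idle indices grow. Let $b_t=\sqrt{\alpha_{t+1}}-\sqrt{\alpha_t}$. This sequence decreases, and $tb_t\to0$. For $t>K$, the index of an arm not played in round $t$ grows by at most $b_t$. All limits below hold almost surely.

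**Step 1: $\liminf_tI_1(t)\ge\mu^*$.** Fix a small $\varepsilon>0$, and choose $t_1>\max\{a,K\}$ with $tb_t<\varepsilon$ for all $t\ge t_1$. Let $v=\mu^*-2\varepsilon$ and $W=n_1(I_1-v)$, with $W=0$ while $n_1=0$. Then $W$ changes by at least $X_t-v$ when arm 1 is played, and does not decrease otherwise.

A trial starts at $t\ge t_1$ if $J_t=1$, $W(t)<0$, and no trial is in progress. It ends when the average of its observations drops below $\mu^*-\varepsilon$ (a failure), or when $W\ge0$. Suppose that it is still in progress after $\ell$ plays of arm 1, and let $n=n_1(t)\le t$. Since $W(t+\ell)<0$,
$$I_1(t+\ell)-v\ge\frac{W(t+\ell)}n\ge\frac{W(t)+\varepsilon\ell}n>I_1(t)-v+\ell b_t.$$
So arm 1 is played throughout the trial.

By Lemma 1, trials $i,\dots,i+r-1$ all fail with probability at most $(1-q(\varepsilon))^r$. By the Borel–Cantelli lemma, the longest string of consecutive failures among the first $n$ trials has length $O(1+\log n)$.

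Every trial completed since $W$ was last nonnegative has failed, and has lowered $W$ by at most 1. A trial in progress has not lowered it. Therefore $W(t)\ge-t_1-O(1+\log n_1(t))$. If $n_1(t)\to\infty$, this gives $\liminf I_1\ge v$. Otherwise $I_1(t)\to\infty$. Now let $\varepsilon\to0$.

**Step 2: the second largest index $u_t$ satisfies $\limsup_tu_t\le\mu^*$.** The $K-1$ idle arms have index at most $u_t$, so $u_{t+1}\le u_t+b_t$. Also, $\sum_jS_j(t)\le\sum_{s<t}R_s\le\mu^*t+o(t)$.

The arms with $n_k(t)\ge\varepsilon t/K$ account for at least $(1-\varepsilon)t-1$ plays. So one of them has $S_k(t)/n_k(t)\le\mu^*/(1-\varepsilon)+o(1)$. Its last play before $t$ is in a round $s\ge\varepsilon t/K$. Hence
$$u_t\le I_k(s)+\sqrt{\alpha_t}-\sqrt{\alpha_s}\le\frac{\mu^*}{1-\varepsilon}+o(1).$$
Again let $\varepsilon\to0$.

**Step 3: counting runs.** Fix a suboptimal arm $j$ that is played infinitely often. Now let $v=\mu^*+\varepsilon$ and $W=n_j(I_j-v)$. By Steps 1 and 2, from some round $t_2>K$ on we have $tb_t<\varepsilon$, $I_1(t)\ge\mu^*-\varepsilon$ and $u_t+b_t\le v$.

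Consider a completed run of $j$ that starts at $s>t_2$, and let $e$ be the first round after it. Arm $j$ is idle in rounds $s-1$ and $e$, so $I_j(s)\le v$ and $I_j(e)\le v$. For $s\le r\le e$, comparison with the index of $J_e$ gives $I_j(e)\le I_j(r)+(e-r)b_r$. Therefore
$$W(e)\le n_j(r)\,(I_j(e)-v)\le W(r)+\varepsilon(e-r).$$
If $X_s=0$, then with $n=n_j(s)$,
$$W(s+1)-W(s)\le\sqrt{n+1}\,b_s+\tfrac12\sqrt{\alpha_s/n}-v\le\varepsilon-v/2.$$
So the run changes $W$ by at most $\varepsilon(e-s)-\frac\rho2\mathbb I\{X_s=0\}$.

Now let $t$ be a round in which $j$ is played, and write $n=n_j(t)$. The idle rounds before $t$ add at most $\sqrt{\alpha_tn}$ to $W$ in total. If the current run started after $t_2$, then $W\ge-2\varepsilon n$ at its start. Let $Z$ count the runs of $j$ before $t$ whose first observation is zero. We obtain
$$\tfrac\rho2Z\le\sqrt{\alpha_tn}+3\varepsilon n+O(1).$$
This also holds if the current run started by $t_2$, since then $Z\le t_2$. As $\varepsilon$ is arbitrary, Lemma 8(ii) and (F4) bound the total number $V$ of runs of $j$ before $t$:
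$$V\le\rho^{-m}Z+o(n)\le2\rho^{-m-1}\sqrt{\alpha_tn}+o(n).$$

**Step 4: combining all terms.** Fix $\xi<\Delta_j$ with $\kappa(\xi)<\infty$. Apply Lemma 8(iii) to the runs of $j$. The conditional variance of $F_t$ is at most $\lambda_t\le m/\rho$, so (F4) gives
$$S_j(t)\le G_j(n)+\xi n+\tfrac12\rho^{m+1}(\kappa(\xi)-1)V+o(n).$$
Hence, along the rounds in which $j$ is played,
$$\mu^*-o(1)\le I_j(t)\le\mu_j+\xi+\kappa(\xi)\sqrt{\alpha_t/n}+o(1).$$
It follows that $\limsup_tn_j(t)/\log t\le2\kappa(\xi)^2/(\Delta_j-\xi)^2$. Multiplying by $\Delta_j$ and summing over arms proves the theorem. $\square$

## D. Results for Thompson Sampling

We prove Theorem 6. Write $\bar\Phi$ for the standard normal tail, and let $\pi_j(t)=\mathbb P(J_t=j\mid\mathcal F_{t-1})$. For $j\ne1$ and $t>K$, comparing the samples of arms $j$ and 1 gives
$$\pi_j(t)\le\bar\Phi(z_j(t))\le1-\pi_1(t),\qquad z_j=\frac{S_1/n_1-S_j/n_j}{\sigma\sqrt{1/n_1+1/n_j}}.\tag{7}$$

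**Statement (i).** Let $N(t)=\sum_{j\ne1}n_j(t)$, and fix $0<\theta<\theta'<2/3$. Let $E$ be the event that $N(t)\le t^\theta$ for all large $t$. Since $\theta$ is arbitrary, the almost sure claim follows once we show that $\mathbb P(E)=0$.

For $s>d$, given $\mathcal F_{s-1}$ and $J_s$, the observation $X_s=R_{s-d}$ has mean $\mu^*-\Delta_{J_{s-d}}$. By (F3), almost surely,
$$S_j(t)=\mu^*n_j(t)-C_j(t)+O\Big(\sqrt{n_j(t)\log\log t}\Big),\qquad C_j(t)=\sum_{d<s<t}\mathbb I\{J_s=j\}\,\Delta_{J_{s-d}}.$$
We now work on $E$. There $n_1(t)\sim t$ and $C_1(t)\le N(t)$. As $\theta<2/3$, this gives $|S_1/n_1-\mu^*|=o(t^{-\theta/2})$. So for $j\ne1$,
$$z_j(t)=(1+o(1))\frac{C_j(t)}{\sigma\sqrt{n_j(t)}}+o(\sqrt{\log t}).\tag{8}$$

The quantity $C_j$ increases, by at most 1, only in rounds $s$ with $J_s=j$ and $J_{s-d}\ne1$. We split these rounds into two kinds.

First consider those with $\pi_j(s)\le s^{-\theta/2}$. Because $d\ge1$, this condition and $J_{s-d}\ne1$ are both determined by $\mathcal F_{s-1}$. If $s$ is large and is the $i$th round with $J_{s-d}\ne1$, then $i\le s^\theta$. So the conditional probabilities of rounds of this kind before $t$ sum to at most $\sum_{i\le N(t)}i^{-1/2}+O(1)$. By (F4), there are $O(\sqrt{N(t)})$ such rounds.

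In the remaining rounds, $\pi_j(s)>s^{-\theta/2}$, so (7) gives $z_j(s)<\sqrt{\theta\log s}$. For large $s$, (8) then gives $C_j(s)\le\sigma\sqrt{\theta'n_j(s)\log s}$. Looking at the last such round before $t$, we conclude that
$$C_j(t)\le\sigma\sqrt{\theta'n_j(t)\log t}+O\big(\sqrt{N(t)}\big).$$

Apply this to the most played suboptimal arm, for which $N(t)\le Kn_j(t)$. By (8), $z_j(t)\le(1+o(1))\sqrt{\theta'\log t}$. By (7), for all large $t$,
$$1-\pi_1(t)\ge t^{-\theta'/2-o(1)}\ge t^{-1/3}.$$
Now (F4) gives $N(t)\ge t^{2/3}$ for all large $t$, which contradicts $E$. So $\mathbb P(E)=0$.

Finally, suppose that $\mathbb E[\mathfrak R_T]=O(T^\theta)$. Markov's inequality and the Borel–Cantelli lemma along $T=2^k$ would give $\mathfrak R_T=o(T^{\theta'})$ almost surely, contradicting the first claim.

**Statement (ii).** Let arm 1 be Bernoulli$(3/4)$, with delay 0 with probability $1/3$ and delay 1 otherwise. Let arm 2 be Bernoulli$(1/2)$ with no delay.

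Until arm 1 is played twice in a row, it is credited only with its immediate rewards $R\,\mathbb I\{\tau=0\}$, which have mean $1/4$. Arm 2 is credited with at least its own rewards. With positive probability, the running averages of the first list never exceed $0.3$ and those of the second never fall below $0.4$. Condition on such lists.

Suppose that arm 1 has just had its $n$th play, with no repeat so far. Either arm 2 is unplayed and is played next, or $n_2\ge n/2$. By (7), a repeat has probability at most $\bar\Phi\big(0.1\sqrt{n/3}/\sigma\big)$. These numbers are below $1/2$ and summable in $n$. So with positive probability there is never a repeat, and then $\mathfrak R_T\ge\lfloor T/2\rfloor/4$ for all $T$. $\square$

## E. Counterexamples for UCB

We prove Proposition 7. UCB$(\alpha)$ plays the arm with the smallest value of $\phi_j=\alpha/I_j^2$, where $\phi_j=0$ for an unplayed arm. As a function of the credit $S$ and count $n$, with $x=S/\sqrt{\alpha n}$,
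$$\phi=\frac n{(1+x)^2},\qquad\frac{\partial\phi}{\partial n}=\frac{1+2x}{(1+x)^3}\le1,\qquad-2\sqrt{n/\alpha}\le\frac{\partial\phi}{\partial S}\le0.\tag{9}$$
In particular, a play raises $\phi_j$ by at most 1.

**Statement (i).** We show that arm 1 is never played twice in a row. This is clear for rounds 1 and 2. Until it happens, $S_1=0$ and $\phi_1=n_1$. If $J_{t-1}=2$ and $J_t=1$, then
$$\phi_2(t+1)\le\phi_2(t-1)+1\le\phi_1(t-1)+1=\phi_1(t+1).$$
If equality holds throughout, there was a tie in round $t-1$, so ties favor arm 2. In every case $J_{t+1}=2$.

**Statement (ii).** Let $\Delta=(T+1)^{-b}/4$, $\mu_1=1/2$ and $\mu_2=1/2-\Delta$. Up to round $T$, arm 1 can be credited only with its own rewards of delay less than $T$. These have mean $1/2-2\Delta$ per play. Arm 2 is credited with at least its own rewards. By Hoeffding's inequality, with probability at least $1-2T^{-3}$, for all $t\le T$,
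$$I_2(t)\ge\tfrac12-\Delta,\qquad I_1(t)\le\tfrac12-2\Delta+2\sqrt{\alpha/n_1(t)}.$$
Arm 1 is then played at most $1+4\alpha/\Delta^2=o(T)$ times, and the regret is $(1-o(1))T\Delta$.

**Statement (iii).** Take $K=30001$, $k=\lfloor d/1000\rfloor$ and $L=\lfloor64\alpha\rfloor+1$. Let $t_1<t_2<\dots$ be the rounds in which arm 1 is played. Call play $i$ *sparse* if $i\le k$ or $t_i-t_{i-k}\ge d$. Let $Y_i=X_{t_i}$ if play $i$ occurs and is sparse, and $Y_i=0$ otherwise.

At a sparse play, at most $k$ plays can deliver a reward. By Lemma 8(i) with $\rho=1/4$, and (F2), the conditional mean of $e^{Y_i}$ is at most $e^{8k/d}\le e^{1/100}$. Consider three events:

- (a) $I_2(t)\ge1/4$ for all $t$;
- (b) $Y_1+\dots+Y_n\le n/100+\sqrt\alpha/2$ for all $n$;
- (c) any $\ell\ge k$ consecutive terms of $Y_1,\dots,Y_L$ sum to at most $\ell/50$.

Arm 2 is credited with at least its own rewards, so (a) fails with probability at most $\sum_{n\ge1}e^{-2\alpha-n/8}\le8e^{-2\alpha}$. By (F1), event (b) fails with probability at most $e^{-\sqrt\alpha/2}$. By Markov's inequality and a union bound, (c) fails with probability at most $L^2e^{-k/100}$. For suitable $c$ and $C$, all three hold with probability at least $1/2$. We show that arm 1 is then played at most $L\le65\alpha$ times, which gives the claim.

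As long as the first $n\le L$ plays are sparse, (b) gives $x\le1$ for arm 1. If the first $L$ plays are all sparse, then $I_1\le2\sqrt{\alpha/L}<1/4$ afterwards. By (a), arm 1 is never played again.

It remains to rule out a first non-sparse play $i\le L$. Let $\psi_n$ be the value of $\phi_1$ after $n$ plays. For $1\le n<i$, we have $x\le1$ and $n\le64\alpha$. Increasing first the count and then the credit in (9) gives $\psi_n-\psi_{n-1}\ge3/8-16Y_n$. By (c),
$$\psi_{i-1}\ge\Psi+k/20,\qquad\text{where }\Psi=\max_{n\le i-1-k}\psi_n.$$

Every other arm $j$ has $\phi_j(t_{i-k})\le\Psi+1$, because it had the smallest $\phi$ at its last play, if there was one. It also has $\phi_j(t_i)\ge\psi_{i-1}$, because arm 1 is chosen in round $t_i$. So each of the $30000$ other arms is played at least $k/20-1$ times between $t_{i-k}$ and $t_i$. For large $d$ this takes at least $d$ rounds, which contradicts $t_i-t_{i-k}<d$. $\square$
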